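# Solution Paths of Sparse Censored Median Regression: Polynomial Bounds for Arbitrary Designs under Random Penalty Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized median regression for censored data can be tuned by following its solution path, at a cost governed by the number of breakpoints. We show that multiplying the penalty weights by independent random factors, of relative spread $\sig$ at most about $1/\log p$, makes this number polynomial for every normalized design and any number $p$ of covariates. We assume independent log failure times with Lipschitz log densities, and censoring independent of them. No regression model is needed. Without censoring, the bound for the part of the path in an $L_1$ ball of radius $R\ge1$ is of order $nR/\sqrt\sigma$, up to the noise scale, a sparse operator norm of the design, and logarithms of $p$ and of the tuning range. With Kaplan–Meier weights and bounded covariates the bound remains polynomial.

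Two lower bounds, for models without an intercept, show what cannot be improved. The ordinary LASSO path can have exponentially many breakpoints for a correctly specified model with one active covariate, and the exponent of $\sigma$ is optimal. For a Gaussian design independent of the response, with $p\le n/2$ proportional to $n$, the number of breakpoints is at least of order $n^{3/2}$, which matches our uncensored bound up to a logarithm. The adaptive LASSO needs no added randomness when its pilot estimator comes from an independent sample. The case of unperturbed weights estimated from the same sample remains open.

## 1. Introduction

Median regression describes survival times directly and tolerates heteroscedastic and heavy-tailed errors. Under random censoring it can be fitted by weighting each observed failure with the inverse of its estimated probability of being uncensored (Bang and Tsiatis, 2002; Zhou, 2006). Shows, Lu and Zhang (2010) combined this loss with the adaptive LASSO penalty (Zou, 2006). They proved that the resulting sparse censored median regression (SCMR) estimator is selection consistent and asymptotically normal. They also recommended it because its whole solution path can be computed efficiently, by a modification of the algorithm of Li and Zhu (2008).

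A path algorithm takes a step at every breakpoint, so this recommendation depends on how many breakpoints there are. Li and Zhu (2008) reported from numerical experience that the number of steps is of order $n$. Portnoy (1991) proved a bound of order $n\log n$ in fixed dimension for a different path, indexed by the quantile level. In the worst case, parametric linear programs have exponentially many breakpoints (Murty, 1980), as do the least squares LASSO (Mairal and Yu, 2012) and the support vector machine (Gärtner et al., 2012).

Existing polynomial bounds are of two kinds. Smoothed analysis perturbs every entry of the matrix (Spielman and Teng, 2004; Dadush and Huiberts, 2018; Bach and Huiberts, 2025; for the least squares LASSO, Li and Singer, 2018). It therefore does not cover a given design with indicators, interactions or spline bases. Kelner and Spielman (2006) and Bach et al. (2025) leave the matrix unchanged and perturb the right-hand side. They draw an auxiliary objective at random, which is harmless when only the end of the path matters. In variable selection both objectives, the loss and the penalty, are prescribed.

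To our knowledge, no bound that is polynomial in the dimension has been proved for the penalized median regression path. In this paper we give one for an arbitrary fixed design. Apart from the noise already in the responses, it uses only a small random change in the $p$ penalty weights, of the kind that Meinshausen and Bühlmann (2010) introduced for statistical reasons. The idea of counting edges through the length of a path, with a random right-hand side making the edges long, is due to Kelner and Spielman (2006). Our main new ingredient is a dimension-free inequality, valid for every convex loss: with random penalty weights, the expected Euclidean length of the path is controlled by its $L_1$ radius. We also show that the randomization cannot be dropped, and that the number of breakpoints can be of order $n^{3/2}$ rather than $n$ even for Gaussian covariates.

Section 2 defines the path and states the main bound. Section 3 treats the entire path, sparse models and adaptive weights. Section 4 gives the two lower bounds, and Section 5 discusses what remains open. Proofs are in the Appendix.

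## 2. The solution path of sparse censored median regression

### 2.1 The estimator and its breakpoints

Let $T_i$, $C_i$ and $Z_i\in\mathbb R^p$ be the failure time, censoring time and covariates of subject $i=1,\dots,n$. Write $Y_i=\log T_i$ and $\delta_i=I(T_i\le C_i)$, and let $Z$ be the $n\times p$ design matrix. For $\theta=(\alpha,\beta')'$ put $r_i(\theta)=Y_i-\alpha-\beta'Z_i$, with $\alpha=0$ if no intercept is fitted. For $\lambda>0$ consider

$$Q_\lambda(\theta)=\sum_{i=1}^n w_i|r_i(\theta)|+\lambda\sum_{j=1}^p v_j|\beta_j|, \tag{1}$$

where $w_i\ge0$ and $v_j>0$. Uncensored data have $w_i=1$. The Kaplan–Meier weights are $w_i=\delta_i/\hat G(T_i)$, where $\hat G$ is the Kaplan–Meier estimator of the censoring survival function, so that (1) involves only observed failure times. The LASSO has $v_j=1$. The adaptive LASSO has $v_j=1/|\tilde\beta_j|$ for a pilot estimator $\tilde\beta$.

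Let $\hat\theta(\lambda)$ minimize (1), with ties broken by taking the lexicographically smallest $(\beta_1,\dots,\beta_p,\alpha)$. If all $w_i$ vanish, set $\hat\theta=0$. This is a step function of $\lambda$, and we call $\lambda$ a *breakpoint* if $\hat\theta(\lambda-)\ne\hat\theta(\lambda+)$. In the absence of ties, each breakpoint is one pivot of the parametric simplex method.

The penalty $J(\lambda)=\sum_jv_j|\hat\beta_j(\lambda)|$ is nonincreasing. Given $0<\lambda_0<\lambda_1$ and $R>0$, let $N(R)$ be the number of breakpoints $\lambda\in(\lambda_0,\lambda_1)$ with $J(\lambda-)\le R$.

### 2.2 Theoretical properties of the path

Fix $\omega\in(0,1)$ and let $\ell=\log(2p/\omega)$. We use the following conditions.

1. The design is nonrandom, and each column has Euclidean norm at most $\sqrt n$.
2. The $Y_i$ are independent, with densities $f_i$ whose logarithms are $L$-Lipschitz. The censoring times are independent of $(Y_1,\dots,Y_n)$.
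3. The penalty weights are $v_j=v_j^0U_j^\sigma$. Here $v_j^0\ge1$ is nonrandom, $0<\sigma\le1/\ell$, and the $U_j$ are independent uniform variables on $(0,1)$, independent of the data.

Condition 2 allows $t$, logistic and double exponential errors, with arbitrary locations and with unequal scales bounded away from zero. Define

$$\Gamma=\left\{\frac{\log(\lambda_1/\lambda_0)}{\sigma}\right\}^{1/2},\qquad \kappa=\sup\left\{\frac{\|Zb\|_1}{n}+\iota\|Zb\|_\infty:\ \|b\|_2=1,\ \|b\|_0\le2n\right\},$$

where $\iota=1$ if an unpenalized intercept is fitted and $\iota=0$ otherwise. If $|Z_{ij}|\le1$, then $\kappa\le2\sqrt{\min(2n,p)}$. The symbol $\lesssim$ denotes inequality up to an absolute constant.

**Theorem 1** (Arbitrary designs). *Under Conditions 1–3, each of the following holds for an event $\mathcal E$ of probability at least $1-\omega$.*

i. *(Fixed weights) If the $w_i$ are nonrandom, then*
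$$E\{N(R)I_{\mathcal E}\}\lesssim\{nLR(\kappa+\sqrt\ell)+\sqrt n\}\,\Gamma .$$

ii. *(Kaplan–Meier weights) If $|Z_{ij}|\le1$ and $w_i=\delta_i/\hat G(T_i)$, then*
$$E\{N(R)I_{\mathcal E}\}\lesssim\{n^{7/2}LR/\omega+\sqrt n\}\,\Gamma .$$

iii. *(Other losses) Replace the first sum in (1) by $\Phi(Y-Z\beta)$, for any nonrandom convex $\Phi:\mathbb R^n\to[0,\infty)$, with no intercept. For any grid $\lambda_0=\mu_0<\dots<\mu_M=\lambda_1$, let $N'$ count the $k$ for which $J(\mu_{k-1})\le R$ and the sign vectors of $\hat\beta(\mu_{k-1})$ and $\hat\beta(\mu_k)$ differ. Then, with $\mathcal E$ not depending on the grid,*
$$E\{N'I_{\mathcal E}\}\lesssim n+\{nLR\sqrt\ell+\sqrt n\}\,\Gamma .$$

No rank, eigenvalue or incoherence condition is imposed. With $\sigma=1/\ell$, the bounds in (ii) and (iii) depend on $p$ only through $\log p$. Part (iii) bounds the number of model changes along the least squares LASSO path, among others.

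By Markov's inequality, each count is at most $1/\omega$ times its bound with probability at least $1-2\omega$. This form extends to normal errors of unit variance, at the cost of a further $\omega$ in probability. Continuing the normal log density linearly in the tails and renormalizing changes the law by at most $\omega/n$ in total variation and gives $L\lesssim\sqrt{\log(2n/\omega)}$.

## 3. The entire path, sparse models and adaptive weights

### 3.1 The entire path

The range of $\lambda$ enters Theorem 1 through a logarithm. For covariates recorded to finite precision, the restriction on the range can therefore be removed.

**Proposition 1.** *Suppose that the entries of $Z$ are multiples of $2^{-b}$ in $[-1,1]$, for an integer $b\ge1$, and that the $w_i$ are all one or are the Kaplan–Meier weights. Then every breakpoint lies between $\lambda_*/\max_jv_j$ and $n/\min_jv_j$, where $\log(1/\lambda_*)\lesssim n(b+\log n)$.*

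Also, $J(\lambda)$ never exceeds the penalty of an unpenalized minimizer. Whenever that penalty is at most $R$, Theorem 1 and Proposition 1 bound the number of breakpoints on the entire path by a polynomial in $n$, $b$, $LR$, $1/\sigma$, $1/\omega$ and $\log\max_jv_j^0$, outside an event of probability $2\omega$.

### 3.2 Sparse models

In a sparse model one needs the path only down to the usual level $\lambda\asymp\sqrt{n\log p}$.

**Corollary 1.** *Assume Conditions 1–3, with $w_i=v_j^0=1$ and no intercept. Let $Y=Z\beta^*+\varepsilon$, where each $\varepsilon_i$ has median zero. With probability at least $1-3\omega$, the number of breakpoints larger than $2e\sqrt{2n\ell}$ is*
$$\lesssim\omega^{-1}\{nL\|\beta^*\|_1(\kappa+\sqrt\ell)+\sqrt n\}\sqrt{\log(3n)/\sigma}.$$

When $\sigma=1/\ell$, $L\|\beta^*\|_1$ is bounded and $\kappa$ is logarithmic, this is linear in $n$ up to logarithms. It thus supports the experience of Li and Zhu (2008) for the sparse part of the path.

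### 3.3 Adaptive weights

A pilot estimator is itself random. If it comes from a separate sample, its sampling error can replace Condition 3.

**Theorem 2** (Adaptive LASSO). *Take two independent censored samples of size $n\ge p$, each with a nonrandom design having entries in $[-1,1]$ and each satisfying Condition 2. Let $\tilde\beta$ be the unpenalized Kaplan–Meier weighted estimator from the first sample, defined when its uncensored rows identify $\theta$. Compute the path of (1) from the second sample, with Kaplan–Meier weights and $v_j=1/|\tilde\beta_j|$. There is an absolute constant $c$ such that, for every $K>0$,*
$$P\left[\tilde\beta\text{ is defined},\ \|\tilde\beta\|_1\le K,\ N(R)>\frac{c\,n^5}{\omega^{5/2}}(1+LK)^{3/2}(1+R)\sqrt{\log\frac{\lambda_1}{\lambda_0}}\,\right]\le\omega .$$

A pilot from the same sample can be handled by perturbation. Compute $w$ and $v^0$ from the data in any way, scaled so that $v_j^0\ge1$. Then add independent double exponential noise of scale $\tau$ to the log event times, and randomize the penalty weights as in Condition 3. Conditionally on the original data, Theorem 1(i) applies with $L=1/\tau$. This holds for every data set with normalized columns.

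## 4. Lower bounds

No intercept is fitted in this section.

### 4.1 An exponentially long path

**Theorem 3.** *For each $\gamma\in(1,2)$ there are $c_1,c_2>0$ with the following property. For every $d\ge1$ and $S>0$ there is a design with $n=3d+2$, $p=d+2$, entries in $[-1,1]$ and condition number at most $c_2n$, and a vector $\beta^*$ with one nonzero entry, of size at most $c_2nS$. Whenever*
$$Y=Z\beta^*+\varepsilon,\qquad\max_i|\varepsilon_i|\le S,\qquad w_i=1,\qquad\max_j|v_j-1|\le c_14^{-d},$$
*the path has at least $\gamma^d-2$ breakpoints in $(3/4,5/4)$, and $J(\lambda)\le c_2nS$ on this interval.*

Take standard double exponential errors and $S=2\log n$. Conditions 1 and 2 hold, yet the ordinary LASSO path has exponentially many breakpoints with probability tending to one. Condition 3 therefore cannot be dropped.

The same conclusion holds under Condition 3 with $v_j^0=1$ and $\sigma=c_14^{-d}/d$. Since $\gamma$ may be arbitrarily close to 2, the factor $\sigma^{-1/2}$ in Theorem 1(i) cannot be replaced by $\sigma^{-a}$ with $a<1/2$, whatever polynomial in the other quantities is allowed.

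### 4.2 Gaussian designs

**Theorem 4.** *For $K\ge1$, $q\in(0,1/2)$ and $\omega\in(0,1)$ there are $c_1,c_2>0$ such that the following holds for all large $n$. Let $qn\le p\le n/2$. Fix $Y_i\ne0$, $w_i\in[1,K]$ and $v_j\in[1/K,1]$, and let $Z$ have independent standard normal entries. With probability at least $1-\omega$, the path has at least $c_1n^{3/2}$ breakpoints in $(c_1\sqrt n,c_2\sqrt n)$.*

This includes the ordinary LASSO. It also includes censored data with bounded Kaplan–Meier weights and covariates independent of $(T,C)$, where $n$ is then the number of observed failures.

For comparison, let the $Y_i$ be standard double exponential, $w_i=v_j^0=1$ and $\sigma=1/\ell$. On the interval in Theorem 4 we have $J(\lambda)\le\|Y\|_1/\lambda=O_p(\sqrt n)$, and $\kappa=O_p(1)$. Theorem 1(i), applied conditionally to the design $Z/2$, gives a bound of order $n^{3/2}\log n$. So its dependence on $nR$ is attained up to a logarithm.

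## 5. Discussion

Noise in the responses does not by itself make the penalized median regression path short. Together with a small randomization of the penalty weights it does, for every normalized design. The proof of Theorem 1(i) and (ii) applies to the check loss at any quantile level, since it uses only linearity of the loss on each side of zero.

Two limitations should be stated. First, the exponents in Theorems 1(ii) and 2 are unlikely to be sharp. They arise because we move the responses by so little that no Kaplan–Meier weight changes. Second, we have not bounded the path of the SCMR estimator exactly as defined by Shows, Lu and Zhang (2010), with a pilot from the same sample and no perturbation. There the same noise determines both the penalty weights and the positions of the hyperplanes, and our argument needs to vary these separately.

## Appendix: Proof of Theorems

We first record four facts.

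(a) A point that minimizes $(Q_\lambda,\beta_1,\dots,\beta_p,\alpha)$ lexicographically in a neighborhood does so globally. By convexity, every point on the segment towards a better point is also better.

(b) The point $\hat\theta(\lambda)$ is a *vertex*: it is the only common point of those hyperplanes $\{r_i=0\}$ with $w_i>0$, and $\{\beta_j=0\}$, that contain it. Otherwise $Q_\lambda$ would be affine, hence constant, on a short segment centered at $\hat\theta(\lambda)$, contradicting the tie-breaking rule. The same argument, applied to a null vector of the active columns, gives $\|\hat\beta(\lambda)\|_0\le n$ for any loss of the residuals.

(c) Each point equals $\hat\theta(\lambda)$ on an interval of $\lambda$, because $Q_\lambda$ is affine in $\lambda$. There are finitely many vertices, so the path is a step function.

(d) The intercept $\hat\alpha$ is the smallest weighted median of $Y-Z\hat\beta$. Its increments therefore satisfy $|\Delta\hat\alpha|\le\|Z\Delta\hat\beta\|_\infty$.

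Below, $\circ$ denotes the coordinatewise product.

**Lemma 1** (Length of the path). *Let $\Psi:\mathbb R^p\to[0,\infty]$ be convex and lower semicontinuous, with nonempty domain contained in $\{\sum_jv_j^0|\beta_j|\le\rho\}$. For almost every $u\in(0,\infty)^p$, the function $\Psi(\beta)+\sum_ju_j|\beta_j|$ has a unique minimizer $\beta(u)$. If $v_j=v_j^0U_j^\sigma$ and $\lambda_0=\mu_0<\dots<\mu_M=\lambda_1$, then*
$$E\sum_{k=1}^M\big\|v\circ\{\beta(\mu_kv)-\beta(\mu_{k-1}v)\}\big\|_2\le\rho\sqrt{(1+1/\sigma)\log(\lambda_1/\lambda_0)} .$$

*Proof.* The minimum value $V(u)$ is concave in $u$, and for any minimizer the vector $(|\beta_j|)_j$ is a supergradient. This vector is therefore unique wherever $V$ is differentiable. Two minimizers cannot differ only in signs, since their midpoint would be strictly better. This proves uniqueness almost everywhere.

Add $\epsilon\|\beta\|_2^2$ to $\Psi$. As $\epsilon\to0$, the minimizer converges to $\beta(u)$ wherever the latter is unique. By Fatou's lemma we may thus assume that $\Psi$ is strongly convex. Then $\beta(u)$ is Lipschitz, and so is $b(u)=(|\beta_j(u)|)_j=\nabla V(u)$. For almost every $(\lambda,v)$ the matrix
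$$H=-\operatorname{diag}(v)\,\nabla^2V(\lambda v)\operatorname{diag}(v)$$
exists and is symmetric and positive semidefinite. Since $|d\beta_j/d\lambda|=|db_j/d\lambda|$ almost everywhere,
$$\Big\|v\circ\frac{d}{d\lambda}\beta(\lambda v)\Big\|_2^2=\|H\mathbf 1\|_2^2\le(\operatorname{tr}H)(\mathbf 1'H\mathbf 1). \tag{2}$$
We have $\mathbf 1'H\mathbf 1=-\frac{d}{d\lambda}v'b(\lambda v)$ and $0\le v'b\le\rho$. Hence $\int_{\lambda_0}^{\lambda_1}\mathbf 1'H\mathbf 1\,d\lambda\le\rho$.

For the trace, note that $\lambda H_{jj}=-v_j^2\,\partial\{b_j(\lambda v)\}/\partial v_j$, and that $v_j$ has density proportional to $x^{1/\sigma-1}$ on $(0,v_j^0)$. Integrate by parts in $v_j$. The boundary term is nonpositive, so
$$\lambda EH_{jj}\le(1+1/\sigma)E\{v_jb_j(\lambda v)\}.$$
Summing over $j$ gives $E\operatorname{tr}H\le(1+1/\sigma)\rho/\lambda$. Take square roots in (2), integrate over $\lambda$ and $v$, and apply the Cauchy–Schwarz inequality. ∎

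Fix a grid as in Lemma 1. Let $h$ be one of the functions $\pm r_i$ or $\pm\beta_j$, and write $h_k=h(\hat\theta(\mu_k))$. Count its downward crossings of the level $t\ge0$ by
$$D_h(t,R;Y)=\#\{k:\ J(\mu_{k-1})\le R,\ h_{k-1}>t\ge h_k\}.$$
Let $e_h\in\mathbb R^n$ be $\pm$ the $i$th unit vector if $h=\pm r_i$, and $\pm$ the $j$th column of $Z$ if $h=\pm\beta_j$.

**Lemma 2** (Moving the level). *Hold $w$ and $v$ fixed. Let $t>0$, with $tv_j\le R$ if $h=\pm\beta_j$. Then*
$$D_h(0,R;Y)\le D_h(t,2R;Y+te_h).$$
*For $h=\pm\beta_j$ this also holds for the losses in Theorem 1(iii).*

*Proof.* Let $h=r_i$. On the open set $\{r_i>0\}$, increasing $Y_i$ by $t$ adds the constant $w_it$ to $Q_\lambda$. Let $h=\beta_j$. On $\{\beta_j>0\}$, replacing $(Y,\beta_j)$ by $(Y+te_h,\beta_j+t)$ adds the constant $\lambda v_jt$. The negative signs are symmetric.

By (a), for every $\lambda$, the solution for $Y$ has $h>0$ if and only if the solution for $Y+te_h$ has $h>t$. In that case their penalties differ by at most $R$. So each index counted on the left is counted on the right. ∎

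### Proof of Theorem 1

Let $\mathcal U=\{\min_jU_j^\sigma\ge1/e\}$. Then $P(\mathcal U^c)\le pe^{-1/\sigma}\le\omega/2$. Write $\Delta_k$ for the increment from $\mu_{k-1}$ to $\mu_k$, and $\sum_k'$ for the sum over those $k$ with $J(\mu_{k-1})\le2R$. Set
$$\Lambda={\sum_k}'\|v\circ\Delta_k\hat\beta\|_2 .$$
On $\mathcal U$, all solutions in this sum lie in $\{\sum_jv_j^0|\beta_j|\le2eR\}$. Apply Lemma 1 conditionally on the data, with $\Psi$ the loss, minimized over $\alpha$ and restricted to this set. This gives
$$E(\Lambda I_{\mathcal U})\lesssim R\,\Gamma. \tag{3}$$
By (b), $\Delta_k\hat\beta$ has at most $2n$ nonzero entries. Using (d), on $\mathcal U$ we have
$${\sum_k}'\sum_i|\Delta_kr_i|\le en\kappa\Lambda,\qquad{\sum_k}'\sum_jv_j^0|\Delta_k\hat\beta_j|\le e\sqrt{2n}\,\Lambda. \tag{4}$$

Let $f$ be the joint density of $Y$. Suppose that we have nonrandom $\eta_h>0$, with $\eta_hv_j^0\le R$ when $h=\pm\beta_j$. Suppose also that we have an event $\mathcal S$, determined by the data, on which two properties hold for every $h$. First, the shifts $Y+te_h$ with $0<t\le\eta_h$ leave the observation weights unchanged. Second,
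$$\frac1{\eta_h}\int_0^{\eta_h}\frac{f(Y+te_h)}{f(Y)}\,dt\ge e^{-3}. \tag{5}$$
Put $\mathcal E=\mathcal S\cap\mathcal U$. Lemma 2 and a translation of $Y$ give, for $0<t\le\eta_h$,
$$E\left\{D_h(0,R;Y)\frac{f(Y+te_h)}{f(Y)}I_{\mathcal E}\right\}\le E\{D_h(t,2R;Y)I_{\mathcal U}\}.$$
Integrate over $t$, and use (5) and $\int_0^\infty D_h(t,2R;Y)\,dt\le\sum_k'|\Delta_kh|$. We obtain
$$E\{D_h(0,R;Y)I_{\mathcal E}\}\le\frac{e^3}{\eta_h}E\Big\{I_{\mathcal U}{\sum_k}'|\Delta_kh|\Big\}. \tag{6}$$

At a breakpoint, (b) shows that some hyperplane contains $\hat\theta(\lambda+)$ but not $\hat\theta(\lambda-)$. So some $h$ passes from a positive value to zero. A fixed $\lambda$ is almost surely not a breakpoint, by (d) and the uniqueness in Lemma 1. Along grids with mesh tending to zero, therefore,
$$N(R)\le\liminf\sum_hD_h(0,R;Y).$$
By Fatou's lemma, (i) and (ii) follow once the sum of (6) over $h$ is bounded uniformly in the grid.

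(i) For $h=\pm r_i$ take $\eta_h=1/L$. Then (5) always holds. For $h=\pm\beta_j$ take $\eta_h=\min(\eta,R/v_j^0)$, where $\eta=1/(L\sqrt{n\ell})$. By Jensen's inequality, the left side of (5) is at least $\exp(\sum_i\xi_i)$, where
$$\xi_i=\frac1{\eta_h}\int_0^{\eta_h}\log\frac{f_i(Y_i\pm tZ_{ij})}{f_i(Y_i)}\,dt .$$
These variables are independent, and $|\xi_i|\le L\eta|Z_{ij}|$. Each likelihood ratio has mean one, so Hoeffding's lemma gives $E\xi_i\ge-(L\eta Z_{ij})^2/2$. Thus $\sum_iE\xi_i\ge-1/(2\ell)\ge-1$, and Hoeffding's inequality gives $P(\sum_i\xi_i<-3)\le e^{-2\ell}$.

Let $\mathcal S$ be the event that (5) holds for all $h$. Then $P(\mathcal S^c)\le2pe^{-2\ell}\le\omega/2$. For $h=\pm\beta_j$ we have $1/\eta_h\le v_j^0(1/\eta+1/R)$. By (3), (4) and (6),
$$E\Big\{I_{\mathcal E}\sum_{h=\pm r_i}D_h(0,R;Y)\Big\}\lesssim nLR\kappa\,\Gamma,\qquad E\Big\{I_{\mathcal E}\sum_{h=\pm\beta_j}D_h(0,R;Y)\Big\}\lesssim(nLR\sqrt\ell+\sqrt n)\,\Gamma. \tag{7}$$

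(ii) Given the censoring times, the Kaplan–Meier weights depend on $Y$ only through the indicators $I(Y_i\le\log C_l)$. Let $\eta=\omega/(2Ln^2)$ and
$$\mathcal S=\{|Y_i-\log C_l|>\eta\text{ for all }i,l\}. \tag{8}$$
Integrating $f_i(y')\ge f_i(y)e^{-L|y'-y|}$ over $y'$ shows that $f_i\le L/2$. Hence $P(\mathcal S^c)\le\omega/2$.

Take $\eta_h=\eta$ for residuals and $\eta_h=\min(\eta,R/v_j^0)$ for coefficients. Since $\|e_h\|_\infty\le1$, on $\mathcal S$ the shifts do not change the weights. The density ratio is at least $e^{-Ln\eta}\ge1/e$. By (3) and (4), the sum of (6) is $\lesssim\{(n\kappa+\sqrt n)R/\eta+\sqrt n\}\Gamma$. Now use $\kappa\le2\sqrt{2n}$.

(iii) The indices $k$ with $J(\mu_{k-1})\le R$ are consecutive. The set of those $h=\pm\beta_j$ that are positive has at most $n$ members, so its total number of gains exceeds its total number of losses by at most $n$. Hence $N'\le n+2\sum_{h=\pm\beta_j}D_h(0,R;Y)$. The second bound in (7) did not use the form of the loss. ∎

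### Proof of Proposition 1

We have $\sum_iw_i\le n$. In the censored case this holds because the $w_i/n$ are the jumps of the Kaplan–Meier estimator of the failure time distribution. The loss is thus $n$-Lipschitz in each $\beta_j$, so $\hat\beta(\lambda)=0$ for $\lambda>n/\min_jv_j$.

At a breakpoint, the two one-sided limits have different penalties. Otherwise they would tie for every $\lambda$, and the same one would always be chosen. The set of minimizers at the breakpoint is a bounded closed face of the hyperplane arrangement in (b). The loss and the penalty are affine on it, so the penalty varies along one of its edges.

By Cramer's rule, this edge has a direction vector $x$ with at most $n+1$ nonzero entries, each a minor of order at most $n$ of the integer matrix $2^b(\mathbf 1,Z)$. So $\|x\|_1\le(n+1)(2^b\sqrt n)^n$. Each nonzero Kaplan–Meier weight is a product of fractions whose denominators are distinct integers at most $n$, so $n!\,w_i$ is an integer. The derivative of the loss along $x$ is therefore a multiple of $2^{-b}/n!$. It equals $-\lambda$ times the derivative of the penalty, which is nonzero. Thus $\lambda\|x\|_1\max_jv_j\ge2^{-b}/n!$. ∎

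### Proof of Corollary 1

Let $s_i=\operatorname{sign}(\varepsilon_i)$. By Hoeffding's inequality, $\|Z's\|_\infty\le\sqrt{2n\ell}$ with probability at least $1-\omega$. Put $J^*=\sum_jv_j|\beta_j^*|$ and $\lambda_0=2e\sqrt{2n\ell}$. On this event and $\mathcal U$, for $\lambda\ge\lambda_0$, optimality and convexity give
$$\lambda\{J^*-J(\lambda)\}\ge\|Y-Z\hat\beta\|_1-\|\varepsilon\|_1\ge-s'Z(\hat\beta-\beta^*)\ge-\tfrac{\lambda}{2}\{J(\lambda)+J^*\}.$$
So $J(\lambda)\le3\|\beta^*\|_1$. On $\mathcal U$ we also have $\hat\beta(\lambda)=0$ for $\lambda>en$. If $\beta^*=0$ or $\lambda_0\ge3n$, there is nothing more to prove. Otherwise apply Theorem 1(i) with $R=3\|\beta^*\|_1$ and $\lambda_1=3n$, followed by Markov's inequality. ∎

### Proof of Theorem 2

Here $Y$ and $Z$ refer to the first sample, and we condition on its censoring times. Let $\mathcal G$ be the event that (8) holds, $\tilde\beta$ is defined and $\|\tilde\beta\|_1\le K$. Set $1/\sigma=4n^3(1+LK)/\omega$, so that $\sigma\le1/\ell$.

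Fix $U_1,\dots,U_p$ with $\sum_j\log(1/U_j)\le2p$. For uniform variables this holds with probability at least $1/2$. Let $D=\operatorname{diag}(U_j^\sigma)$, and on $\mathcal G$ define
$$\mathcal T(Y)=Y+Z(D-I)\tilde\beta(Y).$$
No response moves by more than $2p\sigma K\le\eta$. The Kaplan–Meier weights are therefore unchanged, and the density changes by a factor of at least $1/e$. By regression equivariance, $\tilde\beta(\mathcal T(Y))=D\tilde\beta(Y)$. In particular $\mathcal T$ is injective.

The pilot interpolates a nonsingular set of rows. So $\mathcal G$ splits into finitely many measurable sets, on each of which $\tilde\beta=WY$ for a fixed matrix with $WZ=I$. It follows that $\tilde\beta_j\ne0$ almost surely, and that the Jacobian of $\mathcal T$ is
$$\det\{I+Z(D-I)W\}=\det D\ge e^{-2p\sigma}\ge1/e.$$
For measurable $F\ge0$, a change of variables now gives
$$E\{F(\tilde\beta)I_{\mathcal G}\}\le e^2E\{F(D^{-1}\tilde\beta)\,I(\tilde\beta\text{ is defined},\ \|\tilde\beta\|_1\le K)\}. \tag{9}$$

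Let $F(b)$ be the probability, over the second sample, that $N(R)>x$ when $v_j=1/|b_j|$. Average (9) over the admissible $U$, at the cost of a factor 2. On the right side the penalty weights are $U_j^\sigma/|\tilde\beta_j|$. After multiplication by $K$ they satisfy Condition 3, conditionally on the first sample. This rescaling changes $R$ to $KR$ and leaves $\lambda_1/\lambda_0$ unchanged.

By Theorem 1(ii) and Markov's inequality, the left side of (9) is at most $4e^2\omega$ when $x$ is a large enough constant times $\omega^{-1}(n^{7/2}LKR/\omega+\sqrt n)\Gamma$. Add the probability that (8) fails, substitute the value of $\sigma$, and rescale $\omega$. ∎

### Proof of Theorem 3

The construction iterates a tent map, a device used for other purposes by Telgarsky (2016) and Yarotsky (2017). By scaling we may take $S=1$. We build a design with entries in $[-4,4]$ and work with $\lambda\in[3,5]$. Dividing the design by 4 then gives the statement.

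*The design.* Label the coefficients $\beta_0,\dots,\beta_d,z$. Put $B=2/(2-\gamma)$ and
$$t_0=\sum_{j=0}^d\beta_j-4B(d+1),\qquad t_m=\beta_m-2B\quad(1\le m\le d).$$
Consider the $3d+1$ affine functions
$$r_m^\pm=B-1\pm\gamma t_{m-1}-t_m,\qquad r_m^0=3B+(2-4^{-m})t_m\quad(1\le m\le d),\qquad r^0_0=5B-4t_0 .$$
Write them together as $y^\circ-Z^\circ(\beta_0,\dots,\beta_d)'$, and set
$$Z=\begin{pmatrix}Z^\circ&y^\circ/\|y^\circ\|_1\\0&1\end{pmatrix},\qquad\beta^*=(0,\dots,0,\|y^\circ\|_1)'.$$
At $z=0$, the first $3d+1$ residuals are these affine functions plus their errors. From now on the symbols $r$ include the errors.

We have $\|y^\circ\|_1\lesssim Bd$, which bounds both $\beta^*$ and $J(\lambda)\le\|Y\|_1/\lambda$. Only three rows are dense, so the largest singular value of $Z$ is $O(\sqrt d)$. If the fitted vector has norm at most one, the last row gives $|z|\le1$. The rows $r_m^0$ then give $\|(\beta_1,\dots,\beta_d)\|_2\le3$, and the row $r_0^0$ gives $|\beta_0|\le1+3\sqrt d$. So the condition number is $O(d)$.

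*Reduction to one variable.* The last column has $L_1$ norm 2, which is less than its penalty coefficient. Every minimizer therefore has $z=0$. Removing the absolute values from $r_0^0,\dots,r_d^0$ and $\beta_0,\dots,\beta_d$ gives a convex lower bound for $Q_\lambda$, which is exact when all $|t_m|\le B$. Up to an additive constant it equals
$$(\lambda v_0-4)t_0-\sum_{m=1}^da_mt_m+2\sum_{m=1}^d\{(r_m^+)_-+(r_m^-)_-\},\qquad a_m=4^{-m}-\lambda(v_m-v_0), \tag{10}$$
where $x_-=\max(-x,0)$. We have $|4^ma_m-1|\le10c_1$ and $\sum_{l\ge1}(\gamma/4)^l<1$. So for small $c_1$,
$$0\le\sum_{l>m}a_l\gamma^{l-m}<a_m<1,\qquad\sum_{m}a_m\gamma^m<1-5c_1. \tag{11}$$

Write $\min(r_m^+,r_m^-)=g_m(t_{m-1})-t_m$. The function $g_m$ has slopes $\pm\gamma$ and maps $[-B,B]$ into $[B-2-\gamma B,B]=[-B,B]$. Let $\phi_m=g_m\circ\dots\circ g_1$ denote the composition.

Minimize (10) successively over $t_d,\dots,t_1$. We claim that the unique minimizer at step $m$ is $t_m=g_m(t_{m-1})$. Suppose that the later variables have been eliminated in this way. By (11), $-\sum_{l\ge m}a_lt_l$ then has slopes in $(-2,0)$ as a function of $t_m$. The term $2\{(r_m^+)_-+(r_m^-)_-\}$ vanishes up to $g_m(t_{m-1})$ and has slope at least 2 beyond it. This proves the claim. What remains is the convex function
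$$F_\lambda(t_0)=(\lambda v_0-4)t_0-\sum_ma_m\phi_m(t_0).$$

*Counting.* Divide $[-B,B]$ into maximal intervals on which all the $\phi_m$ are linear. Since $|\phi_d'|=\gamma^d$ and $|\phi_d|\le B$, there are at least $\gamma^d$ intervals. Adjacent intervals have different sequences of slopes $\phi_m'=\pm\gamma^m$. By (11), applied at the first index where they differ, the two slopes of $F_\lambda$ differ for every $\lambda\in[3,5]$.

All slopes of $F_\lambda$ are negative at $\lambda=3$ and positive at $\lambda=5$. At each division point, the average of the two adjacent slopes therefore vanishes for some $\lambda\in(3,5)$. That point is the unique minimizer of $F_\lambda$ for all nearby $\lambda$. It has all $|t_m|\le B$, so it also gives the unique minimizer of $Q_\lambda$. The path thus takes at least $\gamma^d-1$ distinct values on open subintervals of $(3,5)$. ∎

### Proof of Theorem 4

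Let $\lambda^*=K^2\sqrt{18n/q}$. We show that, for each fixed $\lambda\in[\lambda^*,2\lambda^*]$, there is a breakpoint within distance $c_3/n$ of $\lambda$ with probability at least $1-\omega/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\omega$ this then holds for half of the interval. That requires at least $n\lambda^*/(4c_3)$ breakpoints, which proves the theorem. Below, $c$ and $c'$ denote positive constants depending only on $K$, $q$ and $\omega$.

*Step 1: optimality conditions.* A *candidate* consists of a set $A$ of $k$ columns, a set $I$ of $k$ rows, and signs $s\in\{\pm1\}^A$. For a candidate, define
$$M=Z_{IA},\qquad\beta=M^{-1}Y_I,\qquad u=(v_js_j)_{j\in A},\qquad a_i=w_i\operatorname{sign}(Y_i-Z_{iA}\beta)\quad(i\notin I),$$
$$g=Z_{I^cA}'a_{I^c},\qquad\rho=\lambda u-g,\qquad a_I=(M')^{-1}\rho,\qquad m=(M')^{-1}u .$$
Extend $m$ by zeros to $\mathbb R^n$. Almost surely, $\beta$ has no zero coordinate and no residual outside $I$ vanishes. The candidate is optimal if and only if
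$$\operatorname{sign}\beta=s,\qquad|a_i|\le w_i\quad(i\in I),\qquad|Z_{\cdot j}'a|\le\lambda v_j\quad(j\notin A). \tag{12}$$
Equality in these inequalities has probability zero, so almost surely the minimizer is unique and exactly one candidate is optimal. Changing $\lambda$ to $\lambda+h$ changes $a$ to $a+hm$.

Given $M$ and $\xi=Z_{I^cA}\beta$, the vector $a_{I^c}$ is fixed. The projection of $g$ on $\beta^\perp$ is then isotropic centered normal, with variance $\sum_{i\notin I}w_i^2\ge n/2$.

*Step 2: three properties of the optimal candidate.* With probability tending to one, $\|Z\|_{\mathrm{op}}\le3\sqrt n$ and
$$k\le p/2,\qquad k\ge cn,\qquad\operatorname{dist}(u,\operatorname{span}\rho)\ge c\sqrt n. \tag{13}$$
The operator norm bound is standard. The first claim follows from $\lambda\sqrt k/K\le\|Z_{\cdot A}'a\|_2\le3Kn$.

For the second, $a$ is determined by the columns in $A$, and $\|a\|_2^2\ge n/2$. For a fixed candidate with $k\le p/2$, the last condition in (12) therefore has probability at most $e^{-c'n}$. If $c$ is small, there are at most $e^{c'n/2}$ candidates with $k<cn$.

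For the third, there are at most $4^n$ candidates in all. Use $P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$ and the last remark of Step 1. For small $c'$, a union bound shows that $\operatorname{dist}(g,\operatorname{span}\{u,\beta\})\ge c'n$ for every candidate with $k\ge cn$. Hence $\operatorname{dist}(\rho,\operatorname{span}u)\ge c'n$. For the optimal candidate, $\|\rho\|_2=\|M'a_I\|_2\le3Kn$, so the sine of the angle between $\rho$ and $u$ is bounded below. Since $\|u\|_2\ge\sqrt k/K$, the claim follows.

*Step 3: the vector $a$ moves quickly.* Fix a candidate with $k\ge3$, and let $\varphi$ be the standard normal density on matrices. We compute a conditional law of $M$, in the spirit of the finite-sample density formula of Koenker and Bassett (1978).

The map $M\mapsto M^{-1}Y_I$ has normal Jacobian $\|\beta\|_2^k/|\det M|$. By the coarea formula, given $\beta$, the matrix $M$ has density proportional to $\varphi(M)|\det M|$ on $\{M\beta=Y_I\}$. Given $\beta$, the vector $\xi$ is independent of $M$.

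Given $(M,\xi)$, the vector $a_I$ lies in the hyperplane $\{Y_I'a_I=\lambda u'\beta-a_{I^c}'\xi\}$, which depends only on $(\beta,\xi)$. The map $M':Y_I^\perp\to\beta^\perp$ has Jacobian $|\det M|\,\|\beta\|_2/\|Y_I\|_2$. By Step 1, the density of $a_I$ on this hyperplane is therefore $|\det M|$ times a function of $(\beta,M'a_I)$. Consequently, given $(\beta,\xi,a_I,\rho)$, the density of $M$ is proportional to
$$\varphi(M)(\det M)^2\quad\text{on}\quad\{M\beta=Y_I,\ M'a_I=\rho\}. \tag{14}$$
Event (12) depends only on these conditioning variables and on the independent columns outside $A$. So (14) remains valid given optimality.

Condition also on $M\rho$. Let $x$ be a unit vector in $\operatorname{span}\{\beta,\rho\}$ orthogonal to $\rho$, and note that $Mx\perp a_I$. Take orthonormal bases beginning with the directions $(a_I,Mx)$ for the rows and $(\rho,x)$ for the columns. In these bases
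$$M=\begin{pmatrix}\|\rho\|_2/\|a_I\|_2&0&0\\ *&\|Mx\|_2&\zeta'\\ *&0&W\end{pmatrix},$$
and only $\zeta\in\mathbb R^{k-2}$ and the square block $W$ remain random. By (14) they are independent, $\zeta$ is standard normal, and $W'W$ is standard Wishart of dimension $k-2$ with $k$ degrees of freedom.

Write $u=(u_1,u_2,u_3)$ and $m_I=(m_1,m_2,m_3)$ in these blocks. Solving $M'm_I=u$ gives
$$m_3=(W')^{-1}b,\qquad b=u_3-\zeta u_2/\|Mx\|_2 .$$
By the standard property of the inverse Wishart law, $\|b\|_2^2/\|m_3\|_2^2$ has the $\chi_3^2$ distribution.

With probability tending to one, $\|\zeta\|_2^2\ge k/2$ and $|\zeta'u_3|\le\|\zeta\|_2\|u_3\|_2/2$. Then $\|Mx\|_2\le3\sqrt n$ and (13) give
$$\|b\|_2^2\ge c(u_2^2+\|u_3\|_2^2)=c\operatorname{dist}(u,\operatorname{span}\rho)^2\ge c'n.$$
Decompose $m=\mu a+m_\perp$ with $m_\perp\perp a$. The block $m_3$ is a component of $m$ orthogonal to $a$, so $\|m_\perp\|_2\ge\|m_3\|_2$. Thus there is $c_4>0$ such that, for large $n$, both (13) and $\|m_\perp\|_2\ge c_4\sqrt n$ hold with probability at least $1-\omega/4$.

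*Step 4: an inactive constraint soon fails.* Condition on the optimal candidate and its columns, and suppose that these two properties hold. The columns $j\notin A$ are independent. For each of them, $x_j=Z_{\cdot j}'a$ is $N(0,\|a\|_2^2)$ truncated to $[-\lambda v_j,\lambda v_j]$, and $Z_{\cdot j}'m_\perp$ is an independent $N(0,\|m_\perp\|_2^2)$ variable. The truncated density is at least $c/\sqrt n$.

Take $|h|=c_3/n$, with the sign of $h$ chosen so that $h\mu\ge h/\lambda$. With probability at least $c|h|$, column $j$ satisfies
$$\lambda v_j-x_j<\tfrac12|h|c_4\sqrt n,\qquad hZ_{\cdot j}'m_\perp\ge|h|c_4\sqrt n .$$
For large $n$ this implies $x_j>0$ and
$$Z_{\cdot j}'(a+hm)\ge(1+h/\lambda)x_j+|h|c_4\sqrt n>(\lambda+h)v_j .$$
The candidate is then not optimal at $\lambda+h$, so there is a breakpoint within $|h|$ of $\lambda$. There are at least $qn/2$ columns outside $A$. The probability that none of them behaves in this way is at most $\exp(-cqc_3/2)$, which is below $\omega/4$ for large $c_3$. ∎

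## References

Bach E, Black AE, Huiberts S, Kafer S. Beyond smoothed analysis: analyzing the simplex method by the book. Preprint; 2025.

Bach E, Huiberts S. Optimal smoothed analysis of the simplex method. IEEE Symposium on Foundations of Computer Science; 2025.

Bang H, Tsiatis AA. Median regression with censored cost data. Biometrics 2002;58:643–649.

Dadush D, Huiberts S. A friendly smoothed analysis of the simplex method. ACM Symposium on Theory of Computing; 2018.

Gärtner B, Jaggi M, Maria C. An exponential lower bound on the complexity of regularization paths. Journal of Computational Geometry 2012;3:168–195.

Kelner JA, Spielman DA. A randomized polynomial-time simplex algorithm for linear programming. ACM Symposium on Theory of Computing; 2006.

Koenker R, Bassett G. Regression quantiles. Econometrica 1978;46:33–50.

Li Y, Singer Y. The well-tempered Lasso. International Conference on Machine Learning; 2018.

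Li Y, Zhu J. L1-norm quantile regression. Journal of Computational and Graphical Statistics 2008;17:163–185.

Mairal J, Yu B. Complexity analysis of the Lasso regularization path. International Conference on Machine Learning; 2012.

Meinshausen N, Bühlmann P. Stability selection. Journal of the Royal Statistical Society B 2010;72:417–473.

Murty KG. Computational complexity of parametric linear programming. Mathematical Programming 1980;19:213–219.

Portnoy S. Asymptotic behavior of the number of regression quantile breakpoints. SIAM Journal on Scientific and Statistical Computing 1991;12:867–883.

Shows JH, Lu W, Zhang HH. Sparse estimation and inference for censored median regression. Journal of Statistical Planning and Inference 2010;140:1903–1917.

Spielman DA, Teng SH. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 2004;51:385–463.

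Telgarsky M. Benefits of depth in neural networks. Conference on Learning Theory; 2016.

Yarotsky D. Error bounds for approximations with deep ReLU networks. Neural Networks 2017;94:103–114.

Zhou L. A simple censored median regression estimator. Statistica Sinica 2006;16:1043–1058.

Zou H. The adaptive lasso and its oracle properties. Journal of the American Statistical Association 2006;101:1418–1429.
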